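# How many integer variables does an Ordered Weighted Average need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed integer formulations of an Ordered Weighted Average (OWA) of $p$ outcomes use binary variables to record how the outcomes are sorted. We study how many integer variables a given weight vector really requires. The answer is governed by the distance from each weight to the nearest weight with which it is out of order. We prove a lower bound, in the form of a hook-length product, for all mixed integer convex formulations of any size. It gives the exact minimum for all unimodal and valley-shaped weights. We then construct, for arbitrary weights, a linear formulation of polynomial size in which much of the ordering is replaced by a checksum. Its number of binary variables is within a factor $O(\log p)$ of the minimum for every weight vector. It is within a constant factor for all two-valued vectors, and for some vector in every ranking of the weights. The saving over an optimal encoding of the monotone runs of the weights can be exponential. Finally, we show that two vectors with the same ranking can differ by a factor of order $\log p$.

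## 1 Introduction

An OWA operator evaluates a vector of $p$ outcomes by sorting it and taking a weighted sum of the sorted values (Yager, 1988). Quantiles, trimmed means, the Hurwicz criterion and the ordered median functions of location theory are particular cases. With non-increasing weights the operator is convex and can be modeled with continuous variables alone (Ogryczak and Tamir, 2003). Any other weight vector calls for integer variables.

Fernández, Pozo and Puerto (2013) give a catalogue of formulations for the general case, related to the model of Galand and Spanjaard (2012). Their basic formulations are modules that communicate with the underlying problem only through the outcome vector. Each describes a complete permutation with about $p^2$ binary variables, and the authors show that several families of constraints on that permutation can be dropped. This suggests a further question: how much of the permutation do the integer variables have to record at all?

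Models with different numbers of binary variables are compared by Ogryczak and Olender (2012). Olender (2016) lets this number depend on the weights, and Marín, Ponce and Puerto (2020) exploit partial monotonicity in the discrete ordered median problem. The natural limit of this approach is to record only which outcomes fall in each maximal non-increasing run of the weights, because the operator is convex once this is fixed. For runs of lengths $n_1,\dots,n_r$, a logarithmic encoding in the spirit of Vielma and Nemhauser (2011) takes $\lceil\rho\rceil$ binary variables, where
$$\rho=\log\frac{p!}{n_1!\cdots n_r!}.$$
All logarithms are in base 2. We know of no earlier formulation that goes below $\rho$, and of no lower bound for general weights.

Let $\nu(\omega)$ be the least number of integer variables in a mixed integer convex formulation of the operator with weights $\omega$. We introduce two explicit indices, $\eta(\omega)$ and $\kappa(\omega)$, which depend only on the ranking of the weights, and prove the following.

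1. For every $\omega$ we have $\eta(\omega)\le\nu(\omega)=O(\kappa(\omega))$. The upper bound is attained by a linear formulation of polynomial size. Moreover, $\kappa\le\min\{2\eta\log p,\ 2\eta+3p\}$.
2. For unimodal and valley-shaped weights, $\nu=\lceil\eta\rceil=\lceil\rho\rceil$.
3. We have $\nu=\Theta(\kappa)$ for all two-valued vectors, and for some vector in every ranking.
4. There are two vectors with the same ranking for which $\nu$ is $\Theta(\log p)$ and $\Theta(\log^2p)$, respectively.

For instance, exchange the two middle entries of a strictly decreasing weight vector. Then $\rho$ is about $p$, whereas $\Theta(\log p)$ integer variables are necessary and sufficient.

Our lower bounds start from the parity argument of Lubin, Zadik and Vielma (2017). We combine it with Ramsey's theorem, used as in Yao (1981) to make a coloring depend only on order. The bounds hold regardless of the number of constraints, unlike those of Cevallos, Weltge and Zenklusen (2018), which concern formulations of a convex hull. Our formulations borrow from linear programming decoding (Feldman et al., 2007) and from sparse recovery with expanders (Berinde et al., 2008).

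Section 2 defines $\nu$, $\eta$ and $\kappa$. Section 3 builds the formulations and Section 4 proves the lower bounds. Section 5 treats particular families of weights, and Section 6 concludes.

## 2 Formulations and inversions of an OWA operator

Let $p\ge2$ and $P=\{1,\dots,p\}$. For $y\in\mathbb R^p$ let $y_{(1)}\ge\dots\ge y_{(p)}$ be its sorted entries, and let $y^\downarrow$ be the vector they form. For $\omega\in\mathbb R^p$ put
$$f_\omega(y)=\sum_{j\in P}\omega_jy_{(j)},\qquad W_k=\omega_1+\dots+\omega_k .$$
The OWA problem is to minimize $f_\omega(Cx)$ over a feasible set $Q$. We assume that the outcomes $y=Cx$ are bounded, and scale them to lie in $[0,1]^p$. We write $[n]=\{1,\dots,n\}$, $\mathbf 1_S$ for the incidence vector of $S$, and $\varphi(S)=\sum_{i\in S}\varphi_i$. Constants in asymptotic notation are absolute.

### 2.1 The number of integer variables

A *formulation* of $f_\omega$ with $m$ integer variables is a convex set $\mathcal K\subseteq\mathbb R^p\times\mathbb R\times\mathbb R^{n}\times\mathbb R^m$, for any $n$, such that
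$$\{(y,t): y\in[0,1]^p,\ t\ge f_\omega(y)\}=\{(y,t):(y,t,u,z)\in\mathcal K\text{ for some }u\in\mathbb R^n,\ z\in\mathbb Z^m\}.$$
Adding $y=Cx$ and $x\in Q$ gives a model of the OWA problem, whatever $Q$ and $C$ are. We denote the least possible $m$ by $\nu(\omega)$. The integer variables need not be binary or bounded. Models that exploit a particular $Q$, for instance by computing the ordering from binary variables $x$, fall outside this definition.

Multiplying $\omega$ by a positive number, or adding a constant to all its entries, does not change $\nu$. Neither does passing to the *mirror image* $\omega^*_j=-\omega_{p+1-j}$, since $f_{\omega^*}(\mathbf 1-y)=f_\omega(y)-W_p$.

### 2.2 Two indices of a weight vector

An *inversion* of $\omega$ is a pair $(i,m)$ with $i<m$ and $\omega_i<\omega_m$. Its *length* is $m-i$ and its *depth* is $\min\{i,\,p+1-m\}$. It is *inner* if its length does not exceed its depth. Two facts follow at once.

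- **(I1)** If $(i,m)$ is an inversion and $i<j<m$, then $(i,j)$ or $(j,m)$ is an inversion.
- **(I2)** An inversion contained in the interval of an inner inversion is inner.

For $j\in P$, let $j+a_j$ be the first position after $j$ whose weight exceeds $\omega_j$, or $p+1$ if there is none. Let $j-b_j$ be the last position before $j$ whose weight is less than $\omega_j$, or $0$ if there is none. Put
$$J_a=\{j:(j,j+a_j)\text{ is an inner inversion}\},\qquad J_b=\{j:(j-b_j,j)\text{ is an inner inversion}\},$$
and define
$$\eta(\omega)=\log\frac{p!}{\min\{\prod_j a_j,\ \prod_j b_j\}},\qquad
\kappa(\omega)=\underbrace{\sum_{j\in J_a}\log\frac p{a_j}}_{\kappa_a}+\underbrace{\sum_{j\in J_b}\log\frac p{b_j}}_{\kappa_b}.$$
The quotient $p!/\prod_j a_j$ has the form of the hook-length formula for forests. Mirroring exchanges the roles of $a$ and $b$. Two vectors have the same *ranking* if one is obtained from the other by applying a strictly increasing function to its entries. Such vectors have the same $\eta$ and $\kappa$.

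**Example 1.** Consider the vector in Table 1. Its only inversion is $(4,5)$, so $J_a=\{4\}$, $J_b=\{5\}$, $\eta=\log5$ and $\kappa=6$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\omega_j$ | 8 | 7 | 6 | 4 | 5 | 3 | 2 | 1 |
| $a_j$ | 8 | 7 | 6 | 1 | 4 | 3 | 2 | 1 |
| $b_j$ | 1 | 2 | 3 | 4 | 1 | 6 | 7 | 8 |

*Table 1: Weights and distances for Example 1.*

**Property 1.** *We have $\kappa\le2\eta\log p$ and $\kappa\le2\eta+3p$. If $0<\delta\le1$ and every inner inversion has depth at least $\delta p$, then $\kappa\le2\eta\log(2/\delta)$.*

*Proof.* We have $\eta\ge\sum_j\log\frac{p+1-j}{a_j}$, and all terms are non-negative. If $j\in J_a$, then $p+1-j\ge2a_j$, so its term is at least 1. The corresponding term of $\kappa_a$ is at most $\log p$, and it exceeds the former term by $\log\frac p{p+1-j}$. These excesses add up to at most $\log(p^p/p!)\le 3p/2$. Under the depth assumption each of them is at most $\log(1/\delta)$. The same arguments apply to $\kappa_b$. $\square$

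## 3 Formulations with few binary variables

### 3.1 Domains and their basic properties

As in Fernández et al. (2013), we use variables $\theta$ for the sorted values. A *domain* for $\omega\in\mathbb R^n$ is a system of linear constraints on $y,\theta\in[0,1]^n$ and on auxiliary continuous and binary variables. It must include the equation $\sum_j\theta_j=\sum_iy_i$ and satisfy two conditions.

- **(D1)** For each $y\in[0,1]^n$ there is a solution with $\theta=y^\downarrow$.
- **(D2)** Every solution satisfies $\omega'\theta\ge f_\omega(y)$.

The *cost* of a domain is its number of binary variables. Adding $t\ge\omega'\theta$ turns a domain into a formulation.

**Property 2.**
1. *There is a domain of cost zero that is valid for all non-increasing $\omega\in\mathbb R^n$.*
2. *A domain for $\omega$ is a domain for $c\,\omega+c_0\mathbf 1$ whenever $c>0$.*
3. *Imposing domains for $\omega^1$ and $\omega^2$ on the same $(y,\theta)$, with separate auxiliary variables, gives a domain for $\omega^1+\omega^2$.*

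*Proof.* For the first statement, following Ogryczak and Tamir (2003), impose
$$kr_k+\sum_iu_{ik}\le\theta_1+\dots+\theta_k,\qquad u_{ik}\ge y_i-r_k,\qquad u_{ik}\ge0\qquad(i,k\in[n]).$$
These constraints can be met exactly when $E_k=\sum_{j\le k}(\theta_j-y_{(j)})\ge0$ for all $k$. Since $E_n=0$, we get $\omega'\theta-f_\omega(y)=\sum_{k<n}(\omega_k-\omega_{k+1})E_k\ge0$. The other two statements hold because $f_\omega$ is linear in $\omega$. $\square$

We will use the standard simulation of Boolean circuits by linear constraints (see Yannakakis, 1991). A negation is $v=1-u$. A conjunction is $v\le u_1$, $v\le u_2$, $v\ge u_1+u_2-1$, $v\ge0$. If the inputs are binary, then every gate takes its correct value, although it is declared continuous. Hence any polynomial-time function of the binary variables is available in polynomial size and at no cost.

In particular, let $n=n_1+\dots+n_r$. A *selector* has $\lceil\log(n!/\prod_hn_h!)\rceil$ binary variables. They give the lexicographic index of an ordered partition $(A_1,\dots,A_r)$ of $[n]$ with $|A_h|=n_h$, and unused indices stand for the first partition. The partition can be recovered in polynomial time by counting with multinomial coefficients. So a circuit computes the permutation matrix $(z_{ij})$ that lists $A_1$, then $A_2$, and so on, each in increasing order of indices. The constraints $|\tilde y_j-y_i|\le1-z_{ij}$ then force $\tilde y=(y_{A_1},\dots,y_{A_r})$.

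**Lemma 3.** *Split $\omega\in\mathbb R^n$ into consecutive pieces of lengths $n_1,\dots,n_r$. Domains for the pieces yield a domain for $\omega$, with additional cost $\lceil\log(n!/\prod_hn_h!)\rceil$ and additional size polynomial in $n$.*

*Proof.* Use a selector, and require every entry of $y_{A_h}$ to be at least every entry of $y_{A_{h+1}}$. Impose the $h$-th domain on $y_{A_h}$ and the $h$-th piece of $\theta$. In any solution $y^\downarrow$ is the concatenation of the vectors $y_{A_h}^\downarrow$, which gives (D2). Choosing the partition by sorting $y$ gives (D1). $\square$

### 3.2 Replacing a set of outcomes by a checksum

Naming the $k$ largest of $N$ outcomes takes $\log\binom Nk$ bits. We will record only a checksum of that set. The continuous variables can then mix different sets with the same checksum. The next lemma provides the inequality that will make such mixtures harmless.

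**Lemma 4.** *Let $0\le k\le N$ and $d\ge1$ be integers. There are polytopes $\Pi_s\subseteq\{\xi\in[0,1]^N:\sum_i\xi_i=k\}$, indexed by the binary strings $s$ of some length $O(d\log(2+N/d))$, with the following properties.*

*(a) Every 0–1 vector with $k$ ones belongs to some $\Pi_s$.*

*(b) Every $\xi\in\Pi_s$ satisfies the following inequality, where indices are restricted to $[N]$:*
$$\sum_{k<i\le k+d}\xi_{(i)}\ \le\ \sum_{i\le k-d}(1-\xi_{(i)}).\tag{1}$$

*(c) The condition "$(\Lambda,w)=0$, or $0<\Lambda\le1$ and $w/\Lambda\in\Pi_s$" can be written as a linear system of size polynomial in $N+d$ whose only binary variables are $s$.*

*Proof.* The case $N=0$ is trivial, so let $N\ge1$.

*Step 1: an expander.* Put $\gamma=1/32$, $K=8d/\gamma$, $L=\lceil\log(2+4eN/K)\rceil$ and $\Delta=L/\gamma$. Let $G$ be the least power of two with $G\ge2eK/\gamma$. There are maps $g_1,\dots,g_\Delta:[N]\to[G]$ such that
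$$\sum_{l=1}^\Delta|g_l(X)|\ge(1-\gamma)\Delta|X|\qquad\text{whenever }|X|\le K.\tag{2}$$
This follows from the usual random construction. For a set $X$ of size $m\le K$, expose the $\Delta m$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $m/G$. The probability of at least $Lm$ repetitions is therefore at most $\binom{\Delta m}{Lm}(m/G)^{Lm}\le(m/2K)^{Lm}$. Multiplying by $\binom Nm\le(eN/m)^m$ gives at most $(2^{-L}eN/K)^m\le4^{-m}$, and $\sum_{m\ge1}4^{-m}<1$.

*Step 2: the polytopes.* For each $l$, take a complete binary tree whose $G$ leaves carry the sets $g_l^{-1}(1),\dots,g_l^{-1}(G)$. Each node $c$ carries the union of the leaves below it, and we also write $c$ for this set. A node of height $h$ has modulus $q_c=2^{h+2}$, leaves having height 0.

The string $s$ lists a residue $s_c$ modulo $q_c$ for every node. Its length is at most
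$$\Delta\sum_{h\ge0}(h+2)G2^{-h}=6G\Delta=O(d\log(2+N/d)).$$
Call $s$ *consistent* if $s_c\equiv k\pmod{q_c}$ at each root, and $s_c\equiv s_{c'}+s_{c''}\pmod{q_{c'}}$ whenever $c$ has children $c'$ and $c''$. If $s$ is inconsistent, let $\Pi_s$ be empty. Otherwise let $\Pi_s$ consist of the vectors $\xi$ with $\sum_i\xi_i=k$ such that, for every node $c$,
$$\xi|_c\in\operatorname{conv}\{\mathbf 1_T:T\subseteq c,\ |T|\equiv s_c\ (\mathrm{mod}\ q_c)\}.\tag{3}$$

Property (a) holds for $\mathbf 1_S$ by taking $s_c\equiv|S\cap c|$. For (c), let a circuit compute the bit $\pi_{cm}$ that equals 1 exactly when $s$ is consistent and $m\equiv s_c\pmod{q_c}$. Impose $0\le\Lambda\le1$, $\sum_iw_i=k\Lambda$ and, for each node $c$, with $m$ ranging over $0,\dots,|c|$,
$$w|_c=\sum_mw^{cm},\quad\sum_m\lambda_{cm}=\Lambda,\quad0\le\lambda_{cm}\le\pi_{cm},\quad0\le w^{cm}_i\le\lambda_{cm},\quad\sum_{i\in c}w_i^{cm}=m\lambda_{cm}.$$
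This is the disjunctive description of (3), scaled by $\Lambda$. It is exact because $\{v\in[0,1]^c:\sum_iv_i=m\}$ is an integral polytope.

*Step 3: local estimates.* To prove (b), fix $\xi\in\Pi_s$. Let $R=\{i:\xi_i>1/2\}$, $\varphi_i=\min\{\xi_i,1-\xi_i\}$ and $\Phi=\varphi([N])$. Let $\delta_c$ be an integer of least absolute value that is congruent to $|R\cap c|-s_c$ modulo $q_c$.

By (3), $\xi|_c$ is the expectation of $\mathbf 1_T$ for a random set $T\subseteq c$ with $|T|\equiv s_c$. The set $T\triangle(R\cap c)$ contains each $i\in c$ with probability $\varphi_i$, and it always has at least $|\delta_c|$ elements. Hence
$$|\delta_c|\le\varphi(c).\tag{4}$$
We also have
$$2\varphi_i\le\varphi(c)\qquad(i\in c).\tag{5}$$
If $\delta_c\ne0$, this follows from (4) and $\varphi_i\le1/2$. If $\delta_c=0$, then $T\triangle(R\cap c)$ is never a singleton, and the union bound gives $\varphi_i\le\varphi(c\setminus\{i\})$.

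*Step 4: the vector $\varphi$ is spread out.* We adapt the proof of Lemma 16 of Berinde et al. (2008) to show that
$$\varphi(X)\le6\gamma\Phi\qquad\text{whenever }|X|\le K/2.\tag{6}$$
We may assume that $\varphi_1\ge\dots\ge\varphi_N$ and $X=[m_0]$ with $m_0\ge1$. Let $\Gamma$ be the set of leaves, in all trees, that meet $X$. Call a pair $(i,c)$ *late* if $c\in\Gamma$, $i\in c$ and $i\ne\min c$, and give it weight $\varphi_i$. By (5), the late pairs have total weight at least $\frac12\sum_{c\in\Gamma}\varphi(c)\ge\frac12\Delta\varphi(X)$.

For $m\le m_0$, (2) shows that at most $\gamma\Delta m$ late pairs have $i\le m$. For $m>m_0$, divide $\{m_0+1,\dots,m\}$ into at most $m/m_0$ sets $Y$ of size at most $m_0$. By (2) applied to $X\cup Y$, each $Y$ accounts for at most $2\gamma\Delta m_0$ late pairs. So, for every $m$, at most $3\gamma\Delta m$ late pairs have $i\le m$. Summation by parts bounds the total weight of the late pairs by $3\gamma\Delta\Phi$, which proves (6).

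*Step 5: the set $R$ has nearly $k$ elements.* We claim that
$$\big||R|-k\big|\le8\gamma\Phi\qquad\text{if }\Phi<4d.\tag{7}$$
Call a node $c$ of height $h$ *heavy* if $\varphi(c)\ge2^h$. Call it *maximal* if it is heavy and has no heavy proper ancestor. Let $F$ be the set of leaves lying in the subtrees of maximal nodes. The maximal nodes of one tree are disjoint, so $|F|\le\Delta\Phi<4d\Delta$.

Let $Z$ be the set of elements that lie in at least $2\gamma\Delta$ leaves of $F$. By (2), a subset of $Z$ of size $K/2$ would meet at least $\gamma\Delta K/2=4d\Delta$ leaves of $F$. Thus $|Z|<K/2$, and (6) gives
$$\sum_{c\in F}\varphi(c)\le\Delta\varphi(Z)+2\gamma\Delta\Phi\le8\gamma\Delta\Phi .$$
So we can fix a tree in which the sum of $\varphi(c)$ over the maximal nodes is at most $8\gamma\Phi$.

By (4), a leaf that is not heavy has $\delta_c=0$. Now let $c$ be a node of height $h\ge1$ that is not heavy, with children $c'$ and $c''$. By consistency, $\delta_c-\delta_{c'}-\delta_{c''}$ is divisible by $2^{h+1}$. By (4), its absolute value is at most $2\varphi(c)<2^{h+1}$. Hence $\delta_c=\delta_{c'}+\delta_{c''}$.

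Descending from the root, we find that $\delta_{\rm root}$ is the sum of $\delta_c$ over the maximal nodes. Thus $|\delta_{\rm root}|\le8\gamma\Phi$. Finally, $\big||R|-k\big|\le\Phi<2G$ and the root has modulus $4G$, so $\delta_{\rm root}=|R|-k$. This proves (7).

*Step 6: conclusion.* Sort $\xi$. Let $U$ be the set of indices in the first $k$ positions, and $X$ the set of indices in positions $k-d+1,\dots,k+d$. Put $\psi=|\xi-\mathbf 1_U|$, entry by entry. Since $\sum_i\xi_i=k$, we have $\psi(U)=\frac12\psi([N])\ge\Phi/2$.

Inequality (1) is equivalent to $\psi(X)\le\psi(U)$. If $\Phi\ge4d$, it holds because $\psi(X)\le2d$. Otherwise, since one of $U$ and $R$ contains the other, (6) and (7) give
$$\psi(X)\le\varphi(X)+\big||R|-k\big|\le14\gamma\Phi\le\Phi/2.\qquad\square$$

### 3.3 A domain for weights that vary in a window

**Lemma 5.** *Let $\omega\in\mathbb R^n$ and $B=\{k+1,\dots,k+d\}\subseteq[n]$. Suppose that the weights before $B$ equal $\overline\omega$, those after $B$ equal $\underline\omega<\overline\omega$, and those in $B$ lie in $[\underline\omega,\overline\omega]$. Then a domain for the subvector $\omega_B$ yields a domain for $\omega$, with additional cost $O(d\log(2n/d))$ and additional size polynomial in $n$. The added constraints depend only on $n$, $k$ and $d$.*

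*Proof.* By Property 2 we may assume that $\underline\omega=0$ and $\overline\omega=1$. Let $N=n-d$. Use a selector to divide $y$ into $r\in[0,1]^N$ and $u\in[0,1]^d$. Impose the given domain on $(u,\theta_B)$, the system of Lemma 4(c) on $(\Lambda,w)$, and
$$\alpha\mathbf 1\le u\le\beta\mathbf 1,\qquad\Lambda=\beta-\alpha,\qquad r\le\alpha\mathbf 1+w+v,\qquad v\ge0,$$
$$\sum_{j\le k}\theta_j=k\beta+\sum_iv_i,\qquad\sum_j\theta_j=\sum_iy_i .$$
The cost and size are as stated.

For (D1), let $u$ consist of the outcomes in the sorted positions $B$. Let $S$ index the entries of $r$ in the first $k$ sorted positions. Take $\beta=y_{(k+1)}$, $\alpha=y_{(k+d)}$ and $w=\Lambda\mathbf 1_S$, which Lemma 4(a) allows. Take $v_i=r_i-\beta$ on $S$ and $v_i=0$ elsewhere.

For (D2), note that $0\le\omega\le\mathbf 1$. So $f_\omega$ grows at a rate between 0 and 1 in each coordinate, namely the weight of the position that the coordinate occupies. We first show that
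$$f_\omega(\xi,\bar u)\le k+f_{\omega_B}(\bar u)\qquad(\xi\in\Pi_s,\ \bar u\in[0,1]^d).\tag{8}$$

Raise $\xi_{(1)},\dots,\xi_{(k)}$ to 1, in this order. For $i\le k-d$, the entry $\xi_{(i)}$ stays within the first $i+d\le k$ positions while it is raised. So $f_\omega$ increases by at least the right side of (1).

Next lower $\xi_{(N)},\dots,\xi_{(k+1)}$ to 0, in this order. For $i>k+d$, the entry $\xi_{(i)}$ stays in positions of weight zero. So $f_\omega$ decreases by at most the left side of (1). The final value is $k+f_{\omega_B}(\bar u)$, and (8) follows from (1).

If $\Lambda>0$, apply (8) to $\xi=w/\Lambda$ and $\bar u=(u-\alpha\mathbf 1)/\Lambda$. This gives $f_\omega(\alpha\mathbf 1+w,u)\le k\beta+f_{\omega_B}(u)$. If $\Lambda=0$, the same inequality holds because all entries equal $\beta$. Therefore
$$f_\omega(y)\le f_\omega(\alpha\mathbf 1+w,u)+\sum_iv_i\le\sum_{j\le k}\theta_j+\omega_B'\theta_B=\omega'\theta.\qquad\square$$

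### 3.4 A domain for arbitrary weights

Join two positions if they lie in the interval of a common inversion. Call the connected components with at least two positions *blocks*. Each block $B$ is an interval. Let $\omega^B$ be the vector obtained by clipping every weight to the range $[\min_B\omega,\max_B\omega]$.

**Lemma 6.** *Each $\omega^B$ agrees with $\omega$ on $B$ and satisfies the hypothesis of Lemma 5. The vector $\omega-\sum_B\omega^B$ is non-increasing.*

*Proof.* No inversion has exactly one endpoint in $B$. So the weights before $B$ are at least $\max_B\omega$, and those after $B$ are at most $\min_B\omega$. This proves the first statement. It also shows that the ranges of different blocks have disjoint interiors.

If $j$ and $j+1$ lie in the same block, then $\sum_B(\omega^B_j-\omega^B_{j+1})=\omega_j-\omega_{j+1}$, because only that block contributes. Otherwise $\omega_j\ge\omega_{j+1}$. The sum is then the length of the part of $[\omega_{j+1},\omega_j]$ covered by the ranges, which is at most $\omega_j-\omega_{j+1}$. $\square$

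**Proposition 7.** *Every $\omega\in\mathbb R^p$ has a domain of cost $O(\kappa(\omega))$ and size polynomial in $p$. The domain depends only on the set of inversions of $\omega$.*

*Proof.* For an interval $I\subseteq P$ we build a domain for $\omega_I$ recursively. Divide each block $B$ of $\omega_I$ into two intervals whose lengths differ by at most one. Build their domains, join them by Lemma 3, and apply Lemma 5. Combine the results for all blocks by Lemma 6 and Property 2. The recursion stops at intervals without inversions.

At most $p$ blocks occur in all, so the size is polynomial. A block $B$ of $\omega_I$ costs $O(|B|\log(2|I|/|B|))$, and we charge this equally to its positions.

Starting from an interval $I_0$, a position $j$ that is charged at all passes through a chain
$$I_0\supseteq B_1\supset I_1\supseteq B_2\supset\dots\supseteq B_r .$$
Since $|I_h|\le\frac23|B_h|$, we have
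$$\sum_{h=1}^r\log\frac{2|I_{h-1}|}{|B_h|}\le r+\log\frac p{|B_r|}=O\Big(\log\frac{2p}{|B_r|}\Big).$$
By (I1), $j$ is an endpoint of an inversion inside $B_r$. If that inversion has length $\ell_j$, the total charge to $j$ is $O(\log(2p/\ell_j))$.

If the inversion is inner, then by (I2) either $j\in J_a$ and $a_j\le\ell_j$, or $j\in J_b$ and $b_j\le\ell_j$. Every term of $\kappa$ is at least 1, so all such positions together pay $O(\kappa)$. If every inversion of $\omega$ is inner, we finish by taking $I_0=P$.

Otherwise let $g$ be the largest depth of an inversion that is not inner. That inversion has length greater than $g$, so $p\ge3g$. Use Lemma 3 to split $P$ into $[1,g]$, $[g+1,p-g]$ and $[p-g+1,p]$, at cost $O(g\log(p/g))$. Then run the recursion on each of the three parts.

All inversions within the middle part are inner. An inversion $(i,m)$ within the first part that is not inner has $m-i>i$, so its length exceeds $m/2$. A position $j\le g$ charged through such an inversion thus pays $O(\log(4p/j))$. These charges add up to $O(g\log(p/g))$. The last part is symmetric.

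It remains to show that $g\log(p/g)=O(\kappa)$. Take an inversion of depth $g$ and length greater than $g$. Bisect it repeatedly, using (I1), until its length lies in $[g/2,g]$. The resulting inversion has depth at least $g$, so it is inner. By (I1) and (I2), each position in its interval contributes at least $\log(p/g)$ to $\kappa$. Hence $\kappa\ge\frac g2\log(p/g)$. $\square$

## 4 Lower bounds on the number of integer variables

Put $D(y,\bar y)=f_\omega(y+\bar y)-f_\omega(y)-f_\omega(\bar y)$. The next lemma is the midpoint argument of Lubin et al. (2017), stated as a coloring.

**Lemma 8.** *The cube $[0,1]^p$ can be colored with $2^{\nu(\omega)}$ colors so that $D(y,\bar y)\le0$ whenever $y$ and $\bar y$ have the same color.*

*Proof.* In a formulation with $\nu(\omega)$ integer variables, choose for each $y$ a solution $(y,f_\omega(y),u,z)$. Color $y$ by $z$ modulo 2. The midpoint of two chosen solutions of the same color is again a solution. The claim follows because $f_\omega$ is positively homogeneous. $\square$

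### 4.1 A bound for every weight vector

**Proposition 9.** *For every $\omega\in\mathbb R^p$ we have $\nu(\omega)\ge\eta(\omega)$.*

*Proof.* By mirroring, it suffices to show that $2^\nu\prod_ja_j\ge p!$. Choose $0<\varepsilon\le1/2$ such that $8\varepsilon\|\omega\|_1<\omega_k-\omega_j$ for every inversion $(j,k)$. For a permutation $\sigma$ of $P$ and a set $N=\{n_1<\dots<n_p\}$ of positive integers, let
$$y(\sigma,N)=\sum_{i=1}^p\varepsilon^{n_i}\mathbf 1_{\{\sigma_1,\dots,\sigma_i\}}\in[0,1]^p .$$
Take the coloring of Lemma 8, and label each $N$ with the list of colors of the $p!$ points $y(\sigma,N)$. There are finitely many labels. By Ramsey's theorem there is a set $X$ of $2p$ positive integers whose $p$-subsets all have the same label. For $N\subseteq X$, the color of $y(\sigma,N)$ therefore depends only on $\sigma$. We call it the color of $\sigma$.

We claim that if $\sigma$ and $\tau$ have the same color and agree in their first $j-1$ entries, then
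$$\tau_j\in\{\sigma_j,\dots,\sigma_{j+a_j-1}\}.\tag{9}$$
Suppose not, and put $k=j+a_j$. Then $k\le p$, the pair $(j,k)$ is an inversion, and $\tau_j\notin\{\sigma_1,\dots,\sigma_{k-1}\}$.

Divide $X$ into $p$-sets $N$ and $\bar N$ with $n_{k-1}<\bar n_1<\dots<\bar n_p<n_k$. The points $y=y(\sigma,N)$ and $\bar y=y(\tau,\bar N)$ have the same color. Let $y^0$ be the sum of the first $k-1$ terms of $y$, and $\bar y^0$ the sum of the first $j$ terms of $\bar y$. Put $\lambda=\varepsilon^{\bar n_j}$.

In $y^0+\bar y^0$, the indices $\sigma_1,\dots,\sigma_{k-1}$ occupy the first $k-1$ positions, in this order. The index $\tau_j$ has value $\lambda$ and occupies position $k$, and all other entries vanish. In $\bar y^0$, the index $\tau_j$ occupies position $j$. Hence
$$D(y^0,\bar y^0)=\lambda(\omega_k-\omega_j).$$
Both $y-y^0$ and $\bar y-\bar y^0$ have maximum norm at most $2\varepsilon\lambda$, and $f_\omega$ is $\|\omega\|_1$-Lipschitz in that norm. So
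$$D(y,\bar y)\ge\lambda\big(\omega_k-\omega_j-8\varepsilon\|\omega\|_1\big)>0,$$
which contradicts Lemma 8. This proves (9).

By (9), within one color, each prefix of length $j-1$ has at most $a_j$ possible next entries. So each color contains at most $\prod_ja_j$ of the $p!$ permutations. $\square$

### 4.2 A matching bound for every ranking

**Lemma 10.** *Suppose that $\omega\ge0$ and that $\omega_{j+a_j}>\omega_j+\dots+\omega_{j+a_j-1}$ for every $j\in J_a$. Then $\kappa_a=O(\nu(\omega))$.*

*Proof.* The proof of Property 1 gives $|J_a|\le\eta$ and $\kappa_a\le\eta+\sum_{j\in J_a}\log\frac p{p+1-j}$. The terms with $j\le p/2$ are at most 1. By Proposition 9, it therefore suffices to bound
$$\Sigma=\sum_{j\in J}\log\frac p{p+1-j},\qquad\text{where }J=\{j\in J_a:j>p/2\}.$$

For $j\in J$, the interval $[j,j+2a_j-1]$ is contained in $P$. Select pairwise disjoint intervals of this form greedily, longest first. Let their left endpoints be $j_1>\dots>j_r$, and put $d_h=a_{j_h}$. Every $j\in J$ lies in the threefold enlargement of a selected interval. The $h$-th enlargement has at most $6d_h$ positions, so
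$$\Sigma\le6\sum_h\sum_{i\le d_h}\log\frac pi\le6\sum_hd_h\log\frac{ep}{d_h}.\tag{10}$$

Put $k_h=j_h+d_h-1$ and $k_0=p$, so that $k_h+d_h\le k_{h-1}$. Consider all chains $P=S_0\supset S_1\supset\dots\supset S_r$ in which $S_h$ is a $k_h$-subset of the $k_h+d_h$ smallest elements of $S_{h-1}$. To each chain associate the point $\sum_{h=1}^r\varepsilon^h\mathbf 1_{S_h}$.

Let $y$ and $\bar y$ come from chains that first differ at index $h$. Then $m=|S_h\setminus\bar S_h|$ satisfies $1\le m\le d_h$. Writing $k=k_h$, we obtain
$$D(\mathbf 1_{S_h},\mathbf 1_{\bar S_h})=W_{k+m}+W_{k-m}-2W_k\ge\omega_{k+1}-(\omega_{j_h}+\dots+\omega_k)>0 .$$
The common initial terms cancel in $D(y,\bar y)$, because $f_\omega(u+\lambda\mathbf 1_S)=f_\omega(u)+\lambda W_{|S|}$ whenever $\lambda\ge0$ and $u\ge0$ vanishes outside $S$. So $\varepsilon^{-h}D(y,\bar y)$ tends to $D(\mathbf 1_{S_h},\mathbf 1_{\bar S_h})$ as $\varepsilon\to0$.

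For small $\varepsilon$, all these points therefore have different colors. Hence
$$\nu\ge\sum_h\log\binom{k_h+d_h}{d_h}\ge\sum_hd_h\log\max\Big\{2,\frac p{2d_h}\Big\}\ge\frac14\sum_hd_h\log\frac{ep}{d_h}.$$
Together with (10), this gives $\Sigma\le24\nu$. $\square$

**Proposition 11.** *If $\omega$ takes only two values, then $\nu(\omega)=\Theta(\kappa(\omega))$. For an arbitrary $\omega$, some vector $\tilde\omega$ with the same ranking satisfies $\nu(\tilde\omega)=\Theta(\kappa(\omega))$.*

*Proof.* The upper bounds follow from Proposition 7. By mirroring we may assume that $\kappa_a\ge\kappa/2$. A two-valued vector can be normalized to have entries 0 and 1, and it then satisfies the hypothesis of Lemma 10. For an arbitrary $\omega$, replace its $i$-th smallest distinct value by $p^i$. The resulting vector also satisfies that hypothesis. $\square$

**Remark 1.** Suppose that one domain has to serve all weight vectors with a given ranking, as happens when the preference information is only ordinal. By Propositions 7 and 11, its least possible cost is $\Theta(\kappa)$, for every ranking. General integer variables, nonlinear convex constraints and exponential size together save at most a constant factor.

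## 5 Particular families of weights

### 5.1 Unimodal and valley-shaped weights

A vector is *unimodal* if it is first non-decreasing and then non-increasing. It is *valley-shaped* if it is first non-increasing and then non-decreasing.

**Proposition 12.** *Let $\omega$ be unimodal or valley-shaped, with maximal non-increasing runs of lengths $n_1,\dots,n_r$. Then*
$$\nu(\omega)=\Big\lceil\log\frac{p!}{n_1!\cdots n_r!}\Big\rceil=\lceil\eta(\omega)\rceil,$$
*and this number is attained by a linear formulation of polynomial size.*

*Proof.* Lemma 3 and Property 2 give the formulation. If $\omega$ is unimodal, every run except the last is constant and is followed by a larger weight. So the values of $a_j$ along the $h$-th run are $n_h,n_h-1,\dots,1$. This also holds for the last run. Hence $\prod_ja_j=\prod_hn_h!$, and Proposition 9 gives the matching lower bound. A valley-shaped vector is the mirror image of a unimodal one. $\square$

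### 5.2 Weights for which magnitudes matter

By Property 1, our two bounds differ by a factor $O(\log p)$. We now show that no pair of bounds based on the ranking can always be closer.

**Proposition 13.** *For all sufficiently large $p$ there are $\omega,\tilde\omega\in\mathbb R^p$ with the same ranking such that $\nu(\omega)=\Theta(\log p)$ and $\nu(\tilde\omega)=\Theta(\log^2p)$.*

*Proof.* Let $k=\lceil\log p\rceil$ and $\varepsilon=4^{-p}$. Put $\omega_j=\varepsilon^j$ for $j\le2k$, $j\ne k$, and $\omega_j=0$ otherwise. The inversions are the pairs $(k,j)$ with $k<j\le2k$, and all of them are inner. So $\kappa=\Theta(\log^2p)$, and Proposition 11 provides $\tilde\omega$. Proposition 9 gives $\nu(\omega)\ge\log(p+1-k)$. It remains to show that $\nu(\omega)=O(\log p)$.

Write a vector $y\ge0$ as $\sum_j\lambda_j\mathbf 1_{S_j}$, where $\lambda\ge0$, $S_1\subset\dots\subset S_p$ and $|S_j|=j$. Then $f_\omega(y)=\sum_j\lambda_jW_j$. A *label* of this representation consists of three items:

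- an index $h\in\{k,\dots,2k\}$ that maximizes $\lambda_h\varepsilon^h$;
- the checksum $\sum_{i\in S_h}i$ modulo $p$, as in Graham and Sloane (1980);
- the places that the elements of $S_k$ occupy in the increasing list of $S_h$.

There are at most $M=(k+1)p4^k$ labels. We claim that
$$f_\omega\Big(\sum_ly^l\Big)\le\sum_lf_\omega(y^l)\tag{11}$$
for any finite family of vectors whose representations share a label.

Group these vectors by their set $T=S_h$. Within a group, the set $S_k$ is also the same. Both $(\omega_1,\dots,\omega_k)$ and $(\omega_{k+1},\dots,\omega_p)$ are non-increasing. So $f_\omega$ is convex, and hence subadditive, on the cone of vectors whose $k$ largest entries are indexed by $S_k$. This proves (11) for a single group.

If there are several groups, let $\mu_T$ be the sum of the coefficients $\lambda_h$ in group $T$. Let $T_0$ and $T_1$ be the groups with the largest and second largest $\mu_T$. Put $\mu=\mu_{T_1}$, and let $u$ be the sum of the vectors in group $T_0$.

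For $0\le s<\mu$, the set $T_0$ occupies the first $h$ positions of $u+s\mathbf 1_{T_1}$. Distinct $h$-sets with the same checksum satisfy $|T_0\setminus T_1|\ge2$. So $T_1$ misses at least two of the first $h$ positions, and one of them has weight at least $\varepsilon^h$. The weights after position $h$ add up to at most $2\varepsilon^{h+1}$. Therefore
$$f_\omega(u+\mu\mathbf 1_{T_1})\le f_\omega(u)+\mu W_h-\mu\varepsilon^h/2.\tag{12}$$

Now add, one at a time, all remaining terms $\lambda_j\mathbf 1_{S_j}$ of the vectors outside group $T_0$. Each raises $f_\omega$ by at most $\lambda_j$ times the sum of the $j$ largest weights. That sum is $W_j+\varepsilon^{j+1}$ for $k\le j<2k$, and $W_j$ otherwise. By the choice of $h$, the excess over $\sum_j\lambda_jW_j$ caused by one vector is at most $k\varepsilon^{h+1}\lambda_h$. There are at most $2^p$ groups, so the total excess is at most $k\varepsilon^{h+1}2^p\mu\le\mu\varepsilon^h/2$. Together with (12), this proves (11).

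The vectors of $[0,1]^p$ with a given chain and label form a polytope on which $f_\omega$ is linear. So the convex hull of all points $(y,f_\omega(y))$ with a given label is a polytope, and by (11) it lies in the epigraph. These polytopes, at most $M$ in number, cover the graph of $f_\omega$.

Give them distinct codes in $\{0,1\}^{\lceil\log M\rceil}$. Take the convex hull of the polytopes with their codes appended, and allow $t$ to increase. Requiring the appended coordinates to be integer gives a formulation with $\lceil\log M\rceil=O(\log p)$ binary variables. $\square$

### 5.3 Summary

Table 2 collects some values of $\nu$. The first four rows follow from Proposition 12, and the others from Propositions 7 and 9. Exponents denote repeated entries.

| Weights | Encoding of the runs, $\lceil\rho\rceil$ | Minimum, $\nu$ |
|---|---|---|
| Hurwicz $(\alpha,0^{p-2},1-\alpha)$, $0\le\alpha<1$, $p\ge3$ | $\lceil\log p\rceil$ | the same |
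| $(k+1)$-th largest outcome | $\lceil\log\binom pk\rceil$ | the same |
| Trimmed sum $(0^k,1^{p-2k},0^k)$, $2k<p$ | $\lceil\log\binom pk\rceil$ | the same |
| Strictly increasing | $\lceil\log p!\rceil$ | the same |
| Strictly decreasing, two middle entries exchanged | $\Theta(p)$ | $\Theta(\log p)$ |
| Strictly decreasing, $\lfloor\sqrt p\rfloor$ evenly spaced adjacent pairs exchanged | $\Theta(p\log p)$ | $\Theta(\sqrt p\log p)$ |
| $(1^{p/2-d},0^d,1^d,0^{p/2-d})$, $p$ even, $1\le d\le p/4$ | $\Theta(p)$ | $\Theta(d\log(p/d))$ |

*Table 2: Number of integer variables for some OWA operators.*

## 6 Conclusions

The inversions of the weights determine, up to a constant factor, the number of integer variables needed to model all OWA operators with a given ranking. The same holds for a single weight vector if it is two-valued, if its inner inversions stay a fixed fraction of $p$ away from both ends, or if $\kappa\ge6p$. For unimodal and valley-shaped weights the number is known exactly. For the remaining individual vectors our bounds leave a factor $O(\log p)$, and Proposition 13 shows that a sharper formula must involve the magnitudes of the weights.

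Our formulations are designed to minimize the number of integer variables. Their constants are large, the maps in Lemma 4 are obtained at random, and we make no claim about their linear relaxations or running times. Whether checksums can be combined with strong valid inequalities in a competitive model is a question for further work.
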